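# A Minimax Guarantee for Multitask Imitation Learning from One Trajectory per Task

Claude

*Autonomous unpublished manuscript*

## Abstract

A central aim of multitask imitation learning is an agent that watches a new task once and can then perform it from any state. Existing guarantees for general policy classes need independent or mixing data, and they hold only from the demonstrator's initial distribution. We show that one trajectory per task is enough, without mixing, coverage, or task diversity. With $T$ source tasks and trajectories of length $M$, the long-horizon loss per step, from every state, is of order $\sqrt{\Delta(d+\log|\Phi|/T)/M}$. Here $\Phi$ is the representation class, $d$ is the Littlestone dimension of the task-specific heads, and $\Delta$ is at most the diameter of the environment. This rate is minimax optimal up to a logarithm in the representation term. Rademacher complexity cannot replace $d$: with linear heads in the plane and two candidate representations, no trajectory length suffices. For noisy demonstrators, the optimal exponent drops from $1/2$ to $1/3$.

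## 1 Introduction

Multitask imitation learning (MTIL) uses demonstrations of source tasks to reduce the demonstrations needed on a target task, ideally to a single one (Duan et al., 2017). Chan, Pereida and Bergstra (2023) analyze representation transfer with the goal of a policy that is near-optimal from *every* state. Two gaps separate their analysis from that goal. First, it assumes independent state-action pairs, while demonstrations are consecutive steps. Their locomotion experiments use target budgets of 500 to 1000 steps, at most one episode of standard length. Second, their every-state conclusion relies on a bound of Xu et al. (2020) that controls only the initial distribution. That bound does not extend to all states, since two policies can agree wherever the expert goes and differ elsewhere. In this paper we determine when, and at what rate, the goal can be reached from one trajectory per task.

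We make three contributions. (1) We give an every-state guarantee from a single, possibly non-mixing, trajectory. The required length does not depend on the horizon or the number of states. By comparison, the bound of Foster et al. (2024) for behavioural cloning counts independent episodes and is vacuous for one episode. (2) We prove matching lower bounds. They show that the relevant complexity of the heads is their Littlestone dimension, and that noisy demonstrators change the exponent. (3) We give a certificate computed from the target trajectory itself. It needs neither a shared representation nor a measure of task diversity, the two limitations that Chan et al. identify.

## 2 Preliminaries

A task is a Markov decision process with finite state space $\mathcal S$, finite action space $\mathcal A$, reward $r:\mathcal S\times\mathcal A\to[0,1]$, dynamics $P$, and discount $\gamma$. We write $H=1/(1-\gamma)$. Policies may depend on the history. If $v^\pi$ is the value of $\pi$ and $v^*$ is the optimal value, the **policy error** is
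$$\mathrm{Err}(\pi)=\max_{s\in\mathcal S}\big(v^*(s)-v^\pi(s)\big)\in[0,H].$$
A **demonstration** of length $M$ is one expert trajectory $(S_0,A_0,\dots,S_{M-1},A_{M-1})$ from an arbitrary initial distribution. The learner never observes rewards.

The **diameter** of $P$ is the largest, over pairs $s,s'$, of the least expected time to travel from $s$ to $s'$. The **span** of $P$ is
$$\max_{r}\,\max_{s,s'}\big(v_r^*(s)-v_r^*(s')\big),$$
where $r$ ranges over all rewards in $[0,1]$. The span is at most $H$ and at most the diameter (Lemma 1). It can be far smaller than the diameter, because it does not require reaching any particular state. Neither quantity constrains how the expert mixes.

An **online predictor** guesses each label in a sequence before seeing it. The **Littlestone dimension** $\mathrm{Ldim}(\mathcal F)$ is the least worst-case number of mistakes of a deterministic predictor on sequences labelled by a member of $\mathcal F$ (Littlestone, 1988). It is at most $\log_2|\mathcal F|$.

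## 3 Multitask Imitation Learning from One Trajectory per Task

We are given one demonstration of length $N\ge M$ for each of $T\ge 0$ source tasks, and one of length $M$ for the target. All tasks are drawn independently from one unknown distribution and may differ in both dynamics and reward. The expert of task $t$ is an optimal deterministic policy $f_t\circ\phi^*$, with a shared representation $\phi^*\in\Phi$ and a head $f_t\in\mathcal F$. Our procedure has three phases.

**Training.** Give each $\phi\in\Phi$ weight one. On each task, run a fresh copy of the online predictor for $\mathcal F$ on the features of each $\phi$. Predict the expert's next action by weighted plurality, then halve the weight of every $\phi$ whose copy was wrong. Draw $J$ uniformly from $\{0,\dots,T\}$ and process the first $M$ steps of the first $J$ source demonstrations.

**Transfer.** Continue through the target demonstration, cutting it into $K=\lfloor M/L\rfloor$ blocks of length $L$. The first state of a block is its **anchor**, and we save the predictor's memory there. A **replay** of a block starts at its anchor with the saved memory. It runs for $L$ steps under $P$, taking the predicted actions and treating them as correct.

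**Deployment.** If the target dynamics are known, let $q$ be the average state-action distribution of a replay of a uniformly random block. From start state $s$, follow the stationary policy whose normalized discounted occupancy from $s$ is closest to $q$ in total variation (TV). If the dynamics are unknown, alternate between travelling to a random anchor and replaying its block, and learn to travel along the way (Appendix D).

Our main theorem follows. Its assumptions are collected in Appendix C.1, and its analysis is in Appendix B.

**Theorem 1** (One-Trajectory Policy Error Bound). *Under Assumptions 1–3, let $\mathrm{Ldim}(\mathcal F)\le d$ with $d\ge1$, and set*
$$\bar d=d+\frac{\log_2|\Phi|}{T+1}.$$
*For a suitable $L$, the procedure returns a policy $\hat\pi$ with the following guarantees.*

*(a) If the target dynamics are known and have span at most $\Delta$, where $\Delta\ge1$, then*
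$$\mathbb E\,\mathrm{Err}(\hat\pi)\le 14H\sqrt{\frac{\Delta\bar d}{M}}+8\Delta .$$

*(b) If the target dynamics are unknown and have diameter at most a known integer $D\ge 1$, then*
$$\mathbb E\,\mathrm{Err}(\hat\pi)\le 64H\sqrt{\frac{D\bar d}{M}}+O\Big(D^3|\mathcal S||\mathcal A|\big(|\mathcal S|+\log(|\mathcal A|H)\big)\Big).$$

In both parts, the second term is negligible relative to $H$ as $\gamma\to1$. Thus $O(\Delta\bar d/\varepsilon^2)$ consecutive expert steps give a loss of $\varepsilon$ per step from every state, however long the agent runs. In part (b), where $D$ replaces $\Delta$, the only training data are the demonstrations. Learning from scratch is the case $T=0$, so transfer divides the cost of the representation by $T+1$.

**Remark 1.** The theorem covers the architecture of Chan et al. There, features have norm at most $C_\Phi$, heads are linear with Frobenius norm at most $C_{\mathcal F}$, and the softmax gives the expert's action probability at least $1-\zeta>1/2$. The logits then have margin $\eta=\log\frac{1-\zeta}{\zeta}$. On the true features, the multiclass Perceptron makes at most $2C_{\mathcal F}^2C_\Phi^2/\eta^2$ mistakes (Crammer and Singer, 2003), and this is the only property of $d$ that we use. The resulting bound has no error floor in $\zeta$. A class of neural networks can be replaced by a uniform cover at scale $\eta/(3C_{\mathcal F})$, which preserves half the margin.

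**Remark 2.** Cloning alone cannot work. Suppose the expert's actions $\pm1$ send the start state to one of two states at random and then keep the agent there. Two equally likely experts differ only in the second state, and the reward is one for agreeing with the expert. Half the time, the demonstration never shows that state. A policy that uses only $\pm1$ therefore loses at least $(H-1)/8$ for every $M$, even if other actions make the diameter one. The learner must sometimes leave the expert's behaviour to return to what it was shown.

## 4 Lower Bounds and Noisy Demonstrators

We ask four questions: *(i)* Is the rate optimal? *(ii)* Is the Littlestone dimension needed? *(iii)* Is a small span needed? *(iv)* What changes if the demonstrator is noisy? Every lower bound holds for all learners, including those that know the dynamics. The constructions may include travel actions that no expert uses.

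**Theorem 2** (Minimax Lower Bound). *Let $d,M\ge1$ and $N,T\ge 0$ be integers, and let $b\ge0$, $D\ge3$, $H\ge2$. There are classes with $\mathrm{Ldim}(\mathcal F)\le d$ and $\log_2|\Phi|\le b$ such that every learner has, for some task distribution satisfying Assumptions 1–3 with diameter at most $D$,*
$$\mathbb E\,\mathrm{Err}(\hat\pi)\ge c\min\left\{H,\ D+H\sqrt{\frac DM\Big(d+\frac{b}{(T+1)\log(2M)}\Big)}\right\},$$
*where $c>0$ is universal.*

The span is at most the diameter, so this matches Theorem 1(a) and the leading term of Theorem 1(b), up to the logarithm shown.

The next bound holds for each individual head class. Call a class of $\pm1$-valued heads **odd** if each feature $z$ has an opposite $-z$ with $f(-z)=-f(z)$ for all $f\in\mathcal F$. Linear heads without ties are odd.

**Theorem 3** (Necessity of the Littlestone Dimension). *Let $\mathcal F$ be odd, let $D\ge3$, and suppose $\max\{N,M\}\le\lfloor D/3\rfloor\,\mathrm{Ldim}(\mathcal F)$. There are dynamics of diameter at most $D$ and a class of two representations such that, for every $T$, every learner has $\mathbb E\,\mathrm{Err}(\hat\pi)\ge H/4$ for some task distribution satisfying Assumptions 1–3.*

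With $N=M$, two representations, and a long horizon, the length needed to beat $H/4$ is therefore $\Theta(D\,\mathrm{Ldim}(\mathcal F))$ for every nontrivial odd class. Linear heads in $\mathbb R^2$ have Rademacher complexity $O(M^{-1/2})$ but infinite Littlestone dimension. For them no length suffices, so the margin in Remark 1 cannot be dropped.

The next bound holds for each individual environment.

**Theorem 4** (Necessity of a Small Span). *Take any dynamics with span $\Delta\ge4M$, and duplicate each action. There is a class of two experts for which every learner has worst-case expected policy error at least $\Delta/50$.*

Hence, when the span is of order $H$, no demonstration much shorter than the horizon suffices.

For question *(iv)*, let each pair $(f,\phi)$ define a stochastic policy, and drop the assumption that experts are optimal. Let $R$ be the expected average reward along the target demonstration. The **shortfall** of the learner is $R-\mathbb E\min_s v^{\hat\pi}(s)/H$.

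**Theorem 5** (Noisy Demonstrators).

*(a) Let $\mathcal F$ be finite and $\tilde d=1+\log|\mathcal F|+\log|\Phi|/(T+1)$. If the target dynamics are known and have span at most $\Delta$, where $\Delta\ge1$, then shortfall $O\big((\Delta\tilde d/M)^{1/3}+\Delta/H\big)$ is attainable.*

*(b) There is a universal $C$ with the following property. Let $D\ge3$, $M\ge2$, $C\log M\le d\le M/D$, and let $\gamma$ be close enough to one. There is a task distribution with $|\Phi|=1$, $\log|\mathcal F|\le d$, and diameter at most $D$ on which every learner has shortfall $\Omega\big((Dd/M)^{1/3}\big)$.*

## 5 Conclusion and Future Directions

We have shown that one trajectory per task suffices for imitation from every state, provided the environment can be steered and the heads can be learned online. We have also found the optimal rates and shown that neither condition can be dropped. Several limitations remain. Our policies use memory, and maintaining weights over $\Phi$ is inefficient for large classes. Theorem 1 averages over a target drawn like the sources, although Corollary 1 applies to any fixed target. We do not claim that the additive term in Theorem 1(b) is optimal. Learning the travel controller from the source demonstrations could remove its dependence on $|\mathcal S|$.

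## A Related Work

Guarantees for representation transfer use independent samples (Arora et al., 2020; Tripuraneni et al., 2020; Chan et al., 2023) or mixing sequences (Zhang et al., 2024). Minimax analyses of imitation use independent episodes (Rajaraman et al., 2020; Foster et al., 2024). The closest single-trajectory results we know are tabular. Ciosek (2022) assumes that the expert mixes, and Xu et al. (2022) treat a special family of environments. Lee et al. (2026) study single-trajectory reinforcement learning, where rewards are observed.

Our procedure uses several existing ideas. Restarting from demonstrated states is used in practice by Peng et al. (2018) and Salimans and Chen (2018). Swamy et al. (2022) match the distribution of cloned rollouts, starting from the initial distribution and using independent episodes. Occupancy matching by linear programming is due to Syed et al. (2008). The diameter and the span of a value function come from average-reward learning (Bartlett and Tewari, 2009; Jaksch et al., 2010). Propositions 1 and 2 apply weighted majority (Littlestone and Warmuth, 1994) and online-to-batch conversion (Cesa-Bianchi et al., 2004). The travel controller adapts R-max (Brafman and Tennenholtz, 2002), and Theorem 5(b) uses soft covering (Wyner, 1975).

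Alon et al. (2021) show that the Littlestone dimension governs uniform convergence under adaptive sampling. Theorem 3 is related in spirit, but it rules out all learners, even when the dynamics are known.

## B Theoretical Analysis

The upper bound has three steps: (1) bounding the predictor's mistakes on the target demonstration, (2) converting mistakes into the probability that a replay goes wrong, and (3) converting that probability into policy error.

Let $m$ be the number of mistakes that the predictor makes on the target demonstration.

**Proposition 1** (Transferred Mistake Bound). *Under the conditions of Theorem 1, $\mathbb E\,m\le3\bar d$.*

The remaining results hold for any fixed target with a deterministic optimal expert. They allow any deterministic online predictor chosen independently of the target demonstration.

**Definition 1** (Replay Risk). The replay risk $p$ is the probability, given the task and the data, that a replay of a uniformly random block takes at least one action that differs from the expert's.

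**Proposition 2** (Replay Risk Bound). *We have $\mathbb E\,p\le\mathbb E\,m/K$. Moreover, with probability at least $1-\delta$, $p\le2(m+\log(1/\delta))/K$.*

Short replays are reliable but need frequent travel. The next theorem quantifies this trade-off.

**Theorem 6** (Every-State Policy Error Bound). *Let $1\le L\le\min\{M,H\}$.*

*(a) With known dynamics of span at most $\Delta$,*
$$\mathrm{Err}(\hat\pi)\le H(4\Delta/L+p).$$

*(b) With unknown dynamics of diameter at most $D$, and $n_0=\lceil128D^2(|\mathcal S|+\log(|\mathcal S||\mathcal A|H))\rceil$,*
$$\mathrm{Err}(\hat\pi)\le H(26D/L+2p)+12Dn_0|\mathcal S||\mathcal A|+1.$$

Since $m$ is observed, the learner can certify its own policy, however the predictor was pretrained.

**Corollary 1** (Transfer Certificate). *Suppose the dynamics are known and have span at most $\Delta$, where $\Delta\ge1$. Let $\iota=1+\log(\log_2(2M)/\delta)$. The learner can choose $L$ from the data so that, with probability at least $1-\delta$,*
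$$\mathrm{Err}(\hat\pi)\le12H\sqrt{\Delta(m+\iota)/M}+8\Delta .$$

## C Detailed Proofs

### C.1 Assumptions

**Assumption 1** (Task Distribution). The source and target tasks are independent and identically distributed. A task includes its expert and the initial distribution of its demonstration.

**Assumption 2** (Deterministic Optimal Experts). Each expert is stationary, deterministic, and optimal from every state.

**Assumption 3** (Shared Representation). The class $\Phi$ is finite. There is a $\phi^*\in\Phi$ such that every expert equals $f\circ\phi^*$ for some $f\in\mathcal F$.

Theorem 5 keeps Assumptions 1 and 3, with stochastic heads, and drops Assumption 2.

### C.2 Useful Definitions and Results

Since $\gamma^j\ge1-j/H$, every integer $n\le H$ satisfies
$$\sum_{j<n}\gamma^j\ge n/2.\tag{1}$$

Fix a reward $r$ and write $v=v_r^*$. The gap $g(s,a)=v(s)-r(s,a)-\gamma(Pv)(s,a)$ is nonnegative and vanishes on optimal actions.

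**Lemma 1.** *Suppose the span is at most $\Delta$. For every policy $\pi$:*

1. *From any start $s$, $v(s)-v^\pi(s)=\mathbb E\sum_h\gamma^hg(S_h,A_h)$.*
2. *For a bounded stopping time $\sigma$, $\mathbb E\sum_{h<\sigma}g(S_h,A_h)\le\Delta+\mathbb E\sigma$.*
3. *Let $L\le H$ and let $s$ be any state. From any start, the expected average reward over $L$ steps is at most $v(s)/H+2\Delta/L$. If $\pi$ is optimal, it is at least $v(s)/H-2\Delta/L$.*

*Moreover, the span is at most the diameter.*

**Proof.** Part 1 follows by telescoping the definition of $g$ with discounts. Telescoping without discounts gives
$$\mathbb E\sum_{h<\sigma}(g+r)(S_h,A_h)=\mathbb E\big[v(S_0)-v(S_\sigma)\big]+\frac1H\,\mathbb E\sum_{h<\sigma}v(S_{h+1}).$$
Part 2 follows because $r\ge0$ and $v\le H$. For part 3, take $\sigma=L$. The right side is then within $\Delta+L\Delta/H\le2\Delta$ of $Lv(s)/H$. Now use $g\ge0$, with equality along an optimal policy.

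Finally, if $\tau$ is a travel time from $s$ to $s'$, then
$$v(s)\ge\mathbb E[\gamma^\tau]\,v(s')\ge(1-\mathbb E\tau/H)\,v(s')\ge v(s')-\mathbb E\tau.\qquad\square$$

**Lemma 2** (Projection). *Suppose the span is at most $\Delta$, and let $L\le H$. Let $q$ be any mixture of average $L$-step state-action distributions, with arbitrary policies and starts. From every state $s$, some stationary policy has normalized discounted occupancy $\mu$ with $\mathrm{TV}(\mu,q)\le2\Delta/L$.*

**Proof.** The occupancies from $s$ form a polytope, each point of which is attained by a stationary policy (Puterman, 1994). A policy with occupancy $\mu$ has value $H\langle\mu,r\rangle$. By the minimax theorem and Lemma 1(3), applied to each $r\in[0,1]^{\mathcal S\times\mathcal A}$,
$$\min_\mu\mathrm{TV}(\mu,q)=\min_\mu\max_r\langle q-\mu,r\rangle=\max_r\Big(\langle q,r\rangle-\frac{v_r^*(s)}H\Big)\le\frac{2\Delta}L.\qquad\square$$

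**Definition 2** (Corridors). Given $D\ge3$, let $\ell=\lfloor(D-1)/2\rfloor$, so that $\ell\ge D/5$. To add corridors to a set of base states, create for each base state $x$ an action $\mathrm{go}_x$ and a chain of $\ell$ new states leading to $x$. Playing $\mathrm{go}_x$ at a base state enters that chain. Inside a chain, every action moves one step forward. The resulting diameter is at most $2\ell+1\le D$.

In each lower bound we put a prior on hidden variables that do not affect the dynamics. Rewards are unobserved, so deployment reveals nothing further about these variables. Given the data, the learner's expected value is therefore its value under the posterior mean reward.

### C.3 Proof of Proposition 1

Run the predictor through the first $M$ steps of $T+1$ independent tasks, and let $m_t$ count its mistakes on task $t$. When the plurality is wrong, the correct action holds at most half the weight, so the total weight is multiplied by at most $3/4$. The weight of $\phi^*$ is halved at most $d$ times per task. Hence
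$$2^{-(T+1)d}\le|\Phi|\,(3/4)^{\sum_tm_t},$$
which gives $\sum_tm_t\le3\big((T+1)d+\log_2|\Phi|\big)$. Given $J=j$, Assumption 1 shows that $m$ has the law of $m_{j+1}$. Averaging over $j$ proves the claim. $\square$

### C.4 Proof of Proposition 2

Let $X_k$ indicate that block $k$ of the demonstration contains a mistake. Let $p_k$ be the conditional mean of $X_k$ given the task, the predictor, and the demonstration up to anchor $k$.

Until the first mistake, the demonstration and a replay take the same actions and feed the predictor the same labels. They can therefore be coupled until then. So $p_k$ is exactly the probability that a replay of block $k$ deviates from the expert, and $p=\frac1K\sum_kp_k$. Since $\sum_kX_k\le m$, the first claim follows.

Next, $\mathbb E[e^{-X_k}\mid\text{past}]=1-(1-e^{-1})p_k\le e^{-p_k/2}$. Thus $\exp\sum_k(p_k/2-X_k)$ has mean at most one, and Markov's inequality gives the second claim. $\square$

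### C.5 Proof of Theorem 6

**Part (a).** Let $q^*$ be the average state-action distribution of $L$ expert steps from a uniformly random anchor. Coupling these steps with a replay gives $\mathrm{TV}(q,q^*)\le p$. For every $s$, Lemma 2 and Lemma 1(3) yield
$$\frac{v^{\hat\pi}(s)}H\ \ge\ \langle q,r\rangle-\frac{2\Delta}L\ \ge\ \langle q^*,r\rangle-p-\frac{2\Delta}L\ \ge\ \frac{v^*(s)}H-p-\frac{4\Delta}L .$$

**Part (b).** We use the policy of Appendix D and bound the discounted sum of gaps in Lemma 1(1). Its trajectory consists of travel attempts and replays. Cycle $i\ge0$ starts no earlier than time $iL$, and (1) gives $\sum_i\gamma^{iL}\le2H/L$.

*Inaccurate models.* Call the model bad once some known pair has TV error above $1/(16D)$. We may draw the successive outcomes of each pair in advance, independently. By Hoeffding's inequality and a union bound over pairs and subsets of $\mathcal S$, the model ever becomes bad with probability at most
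$$|\mathcal S||\mathcal A|\,2^{|\mathcal S|}e^{-n_0/(128D^2)}\le1/H.$$
From any history, the remaining expected discounted gap is at most $H$. So attempts and replays that begin after the model becomes bad contribute at most $1$.

*Attempts.* Consider an attempt that begins with a model that is not bad. By Markov's inequality, some policy succeeds under $P$ with probability at least $1/2$. Only known pairs are used before success. Hence the success probability of any policy differs between $P$ and the model by at most $2D/(16D)=1/8$. The chosen policy therefore succeeds with probability at least $1/4$.

By Lemma 1(2), each attempt has expected total gap at most $3D$. The attempts thus contribute at most $12D$ times the expected discounted number of successes, each discounted at the start of its attempt. At most $n_0|\mathcal S||\mathcal A|$ successes try an unknown pair, and at most one per cycle reaches the anchor. Their contribution is at most
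$$12D\big(n_0|\mathcal S||\mathcal A|+2H/L\big).$$

*Replays.* Gaps vanish until the first deviation. From then on, Lemma 1(2) bounds their expected sum by $D+L$. The replays contribute at most
$$(2H/L)(D+L)p\le H(2D/L+2p).$$

Adding the three contributions proves the claim for every start state. $\square$

### C.6 Proofs of Theorem 1 and Corollary 1

If $\Delta\bar d\ge M$, part (a) of Theorem 1 is trivial. Otherwise $L_*=\sqrt{\Delta M/\bar d}$ lies in $[1,M]$. Take $L=\lfloor\min\{L_*,H\}\rfloor$, so that $1/L\le2/L_*+2/H$ and $K\ge M/(2L)$. Propositions 1 and 2 give $\mathbb E\,p\le6L_*\bar d/M$. By Theorem 6(a),
$$\mathbb E\,\mathrm{Err}(\hat\pi)\le8\Delta+H\Big(\frac{8\Delta}{L_*}+\frac{6L_*\bar d}M\Big)=8\Delta+14H\sqrt{\frac{\Delta\bar d}M}.$$
Part (b) follows in the same way from Theorem 6(b), with $D$ in place of $\Delta$. The leading constant is $52+12=64$.

For Corollary 1, apply Proposition 2 to every power of two $L\le M$. By a union bound, with probability at least $1-\delta$, all of them satisfy $p\le4L(m+\iota)/M$. The claim is trivial if $\Delta(m+\iota)\ge M$. Otherwise, apply Theorem 6(a) with the largest power of two not exceeding $\min\{H,\sqrt{\Delta M/(m+\iota)}\}$. $\square$

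### C.7 Proof of Theorem 2

It suffices to obtain each term from a separate instance.

**Step 1: the additive term.** Take one base state, where the expert stays, and add its corridor. In each task, the expert's action in the corridor is an independent uniform sign. The reward is one for the expert's action and zero otherwise. This uses two heads. The demonstration starts at the base state and never reveals the sign. From the corridor's entrance, the expected error is at least $\frac12\sum_{j<\ell}\gamma^j\ge\min\{\ell,H\}/8$.

**Step 2: hidden exceptions.** For an integer $k\ge1$, set
$$w=\Big\lceil\max\big\{24,\sqrt{24M/(k\ell)}\big\}\Big\rceil,\qquad n=kw,\qquad L=w\ell .$$
We prove a lower bound of order $H/w$, which is of order $H\min\{1,\sqrt{Dk/M}\}$. If $L>H$, then $H/w\le\min\{\ell,H\}$ and Step 1 suffices. So assume $L\le H$.

The base states are $n$ rooms, divided into $k$ groups of size $w$. Under either action $\pm1$, the agent jumps to a uniformly random room with probability $1/L$ and otherwise stays. Add corridors. Each group has one uniformly random *exception*, where the expert plays $-1$. Elsewhere it plays $+1$. The reward is one for the expert's action in a room and zero otherwise. The expert is optimal, and $v^*=H$ in every room.

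The demonstration starts in a uniformly random room. The visited set is independent of the exceptions, and each room is visited with probability at most $(1+M/L)/n\le1/12$.

Call a room *risky* if it is unvisited, another room of its group is unvisited, and its group's exception is unvisited. A union bound shows that a room fails to be risky with probability at most $1/4$. By Markov's inequality, with probability at least $1/2$, at least half the rooms are risky. Condition on such a demonstration.

In a risky room, the exception is uniform among at least $2$ and at most $w$ rooms. Each of the actions $\pm1$ is therefore wrong with posterior probability at least $1/w$. Define the cost as one minus the posterior mean reward, and let $W$ be the optimal discounted cost. Let $W_0$ be its minimum over rooms, and put $\lambda=W_0/H$ and $u=W-W_0$.

We claim that $\lambda\ge1/(16w)$. We may assume $\lambda\le1/(2w)$. If a travel action is optimal in room $x$, then by (1),
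$$u(x)\ge(1-\lambda)\sum_{j\le\ell}\gamma^j\ge\ell/4 .$$
If $\pm1$ is optimal in a risky room $x$, the Bellman equation gives
$$(1-\gamma+\gamma/L)\,u(x)\ge1/w-\lambda\ge1/(2w).$$
Since $1-\gamma+\gamma/L\le2/L$, again $u(x)\ge\ell/4$. So $u\ge\ell/4$ in all risky rooms.

In a room with $u=0$, no travel action is optimal. The Bellman equation there gives
$$\lambda\ge\frac\gamma L\cdot\frac12\cdot\frac\ell4\ge\frac1{16w},$$
which proves the claim. The expected error from any fixed room is thus at least $H/(32w)$.

**Step 3: exceptions in the head.** Take $k=d$, let the representation be the identity, and draw the exceptions independently for each task. The sources are then independent of the target. Predicting $+1$ except at previously seen exceptions makes at most $d$ mistakes, so $\mathrm{Ldim}(\mathcal F)\le d$.

**Step 4: exceptions in the representation.** Take $2(T+1)$ copies of the rooms, with independent exceptions, and add corridors to all rooms. Let $\phi^*(s)$ be the expert's action, and let the only head be the identity. A task is a uniformly chosen copy. Its demonstration starts in that copy, and all its jumps land there.

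With probability at least $1/2$, no source uses the target's copy. Step 2 then applies, with $W_0$ the minimum over the rooms of all copies. We have $|\Phi|=w^{2k(T+1)}$ and $w\le24M$, so we may take
$$k=\left\lfloor\frac b{2(T+1)\log_2(24M)}\right\rfloor .$$
If this is zero, the term in $b$ is dominated by the term in $d$. $\square$

### C.8 Proof of Theorem 3

Let $\ell=\lfloor D/3\rfloor$, and choose a finite $n\le\mathrm{Ldim}(\mathcal F)$ with $\max\{N,M\}\le\ell n$. By the tree characterization of Littlestone (1988), there are features $z_u$, indexed by sign strings of length less than $n$, and heads $f_y$, indexed by $y\in\{\pm1\}^n$, such that
$$f_y(z_{y_{<i}})=y_i\quad\text{for all }i\le n.$$

**Construction.** A *node* is a pair $(u,u')$ of sign strings of equal length less than $n$. A state is $(u,u',\epsilon,j)$, with a sign $\epsilon$ and a counter $j\in\{1,\dots,\ell\}$. The transitions are as follows.

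- While $j<\ell$, every action increments $j$.
- At $j=\ell$, action $a\in\{\pm1\}$ appends $a$ to $u$ and $\epsilon a$ to $u'$. If the strings reach length $n$, they are reset to empty.
- At $j=\ell$, a travel action moves to any chosen node.

Every move at $j=\ell$ resets $j$ to $1$ and draws a fresh uniform $\epsilon$. Reaching a given node takes at most $\ell$ steps. Obtaining the right sign takes $\ell$ more in expectation, and setting the counter takes fewer than $\ell$. The diameter is thus at most $3\ell$.

The two representations are $\phi_0(s)=z_u$ and $\phi_1(s)=\epsilon z_{u'}$. Let $\phi^*=\phi_\kappa$ for a uniform bit $\kappa$. Each task has head $f_y$ for an independent uniform $y$. Its reward is one for the expert's action and zero otherwise. Demonstrations start at the empty node with $j=1$ and a uniform sign.

**The data do not reveal $\kappa$.** A demonstration visits at most $n$ nodes. If $\kappa=0$, then at the $i$th node $u=y_{<i}$ and the action is $y_i$. If $\kappa=1$, then by induction $u'=y_{<i}$ and the action is $\epsilon_iy_i$. In both cases, the signs and actions at successive nodes are independent and uniform. So all demonstrations together are independent of $\kappa$.

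**Every step is ambiguous.** Fix the data and any node $(u,u')$. For the target's head, define
$$\alpha_0=\mathbb E[f_y(z_u)\mid\text{data},\kappa=0],\qquad\alpha_1=\mathbb E[f_y(z_{u'})\mid\text{data},\kappa=1].$$
The expert's action at this node has posterior mean $(\alpha_0+\epsilon\alpha_1)/2$. Any action is therefore wrong with probability at least $\frac12-\frac14|\alpha_0+\epsilon\alpha_1|$.

The sign is uniform and independent of the node, however the learner arrives there. Since
$$\mathbb E_\epsilon|\alpha_0+\epsilon\alpha_1|=\max\{|\alpha_0|,|\alpha_1|\}\le1,$$
the learner loses at least $1/4$ per step in expectation. Its error is at least $H/4$, even from the demonstrator's initial distribution. $\square$

### C.9 Proof of Theorem 4

Let $r_0$ attain the span, with optimal value $v$ and deterministic optimal policy $\pi_0$. The Bellman equation gives
$$(Pv)(s,a)-v(s)\le(1-\gamma)(Pv)(s,a)-r_0(s,a),$$
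with equality for $a=\pi_0(s)$. So in expectation, $v$ rises by at most one per step under any policy and falls by at most one per step under $\pi_0$.

Let $U=\{s:v(s)<\min v+\Delta/2\}$. Both experts follow $\pi_0$. They use the same copy of the action outside $U$ and different copies inside $U$. Each task picks one of the two experts uniformly and rewards exactly its actions.

Start the demonstration at a maximizer of $v$. By optional stopping and Markov's inequality, it enters $U$ with probability at most $2M/\Delta\le1/2$. If it does not, the two experts remain equally likely.

Now start the learner at a minimizer of $v$. At each time $h\le\Delta/4$, it is outside $U$ with probability at most $2h/\Delta\le1/2$. Inside $U$, it errs with probability at least $1/2$. There are at least $\Delta/4$ such times, and each has $\gamma^h\ge3/4$ because $\Delta\le H$. The expected error is at least
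$$\tfrac12\cdot\tfrac\Delta4\cdot\tfrac34\cdot\tfrac12\cdot\tfrac12\ge\tfrac\Delta{50}.\qquad\square$$

### C.10 Proof of Theorem 5

**Part (a).** Replace weighted plurality by the Bayesian mixture with a uniform prior on $\Phi$ and an independent uniform head for each task. Replays now sample their actions from this predictor.

The truth has prior mass $|\Phi|^{-1}|\mathcal F|^{-(T+1)}$. The mixture's total log loss therefore exceeds that of the experts by at most $\log|\Phi|+(T+1)\log|\mathcal F|$. Averaging over $J$ as in Proposition 1, the expected sum of per-step KL divergences on the target is at most $\tilde d$.

By the chain rule, the KL divergence between the conditional law of a block and the law of its replay is the expected sum of these divergences over the block. With $q^*$ as in C.5, Pinsker's and Jensen's inequalities give
$$\mathbb E\,\mathrm{TV}(q,q^*)\le\sqrt{\tilde d/(2K)}\le\sqrt{L\tilde d/M}.$$
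The quantity $\mathbb E\langle q^*,r\rangle$ is the expected average reward of the first $KL$ demonstrated steps, so it is at least $R-L/M$. Lemma 2 does not use optimality of the expert. The shortfall is thus at most
$$2\Delta/L+2\sqrt{L\tilde d/M}.$$
The claim is trivial if $\Delta\tilde d\ge M$. Otherwise, take $L=\lfloor\min\{H,(\Delta^2M/\tilde d)^{1/3}\}\rfloor$.

**Part (b).** With $\ell$ from Definition 2, set
$$\beta=\Big(\frac{\ell d}{8M}\Big)^{1/3},\qquad L=\lfloor\ell/\beta\rfloor,\qquad Q=\lceil16M^2/\beta\rceil .$$
For large $C$ we have $d\ge 8$, $M^{-1/3}\le\beta\le1/2$, and $2\le L\le M$.

There are $Q$ doors. At door $x$, action $a\in\{\pm1\}$ enters room $(x,a)$. This room is a chain of $L$ states, traversed under either sign and followed by a uniformly random door. Add corridors.

For $\theta\in\{\pm1\}^Q$, the expert plays $a$ at door $x$ with probability $(1+\beta a\theta_x)/2$, and plays $+1$ elsewhere. The reward is $(1+a\theta_x)/2$ in room $(x,a)$, $1/2$ at doors, and $0$ in corridors. Tasks draw $\theta$ independently.

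The demonstration starts at a random door and passes $n=\lceil M/(L+1)\rceil\le M/2$ doors. Thus
$$R\ge\tfrac12+\tfrac\beta4,\qquad n\beta^2\le d/8+1.$$

*Uniform $\theta$.* Except with probability $n^2/Q\le\beta/16$, the demonstrated doors are distinct. The posterior mean of $\theta_x$ is then $\pm\beta$ at these doors and zero elsewhere.

Measure rewards relative to $1/2$. Split the learner's trajectory whenever it enters a corridor or is sent to a random door. A completed segment beginning with a corridor earns at most $-\ell/2+L\beta/2\le0$. A segment beginning at a random door earns at most $(n/Q)L\beta/2\le\beta/32$ in expectation.

At most one segment begins per step, so the long-run average reward is at most $1/2+\beta/32$. There are finitely many demonstrations. For $\gamma$ close enough to one, every learner therefore has expected normalized value at most $1/2+\beta/8$ from a fixed door.

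*A small class.* Let $P_\theta$ be the law of the demonstration $\xi$, and let $P_0$ be its law with fair coins at the doors. Put $\theta_0=1$. The learner's normalized value has the form $\sum_{x=0}^Qc_x(\xi)\theta_x$ with $|c_x|\le1$.

Draw $B=\lfloor e^d\rfloor$ independent uniform vectors $\theta^1,\dots,\theta^B$. Replacing the uniform prior by the uniform distribution on this list changes the expected value of any learner by at most
$$\sum_{x=0}^Q\sum_\xi\Big|\frac1B\sum_{i=1}^BP_{\theta^i}(\xi)\theta^i_x-\mathbb E_\theta\big[P_\theta(\xi)\theta_x\big]\Big| .$$
We have $\sum_\xi P_\theta(\xi)^2/P_0(\xi)=(1+\beta^2)^n$. By the Cauchy–Schwarz inequality, the mean of the display is at most
$$(Q+1)\sqrt{(1+\beta^2)^n/B}.$$
This is at most $\beta/16$ when $d\ge C\log M$. Fix a list that attains this bound and use it as $\mathcal F$. Every learner then has expected normalized value at most $1/2+3\beta/16$, so its shortfall is at least $\beta/16$. $\square$

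## D Algorithm Details

This section specifies deployment with unknown dynamics. A state-action pair is *known* once it has been tried $n_0$ times, with $n_0$ as in Theorem 6(b). Its model is the empirical distribution of its first $n_0$ outcomes.

**Algorithm 1: Travel and Replay**

**Input:** the $K$ anchors and saved predictor memories, the block length $L$, and the diameter bound $D$.

For each cycle $i=0,1,2,\dots$:

1. Draw a block $k$ uniformly at random.
2. While the current state is not anchor $k$, make an *attempt*:
   - The attempt *succeeds* if, within $2D$ steps, it reaches anchor $k$ or tries an unknown pair.
   - Compute by dynamic programming a policy that maximizes the probability of success in the current model.
   - Follow it until it succeeds or $2D$ steps have passed.
3. Replay block $k$ for $L$ steps.

If a pretrained controller already reaches each anchor in expected time $D$, it can replace step 2. The same proof then gives Theorem 1(b) with an additive term of $O(D)$.
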